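# The Optimal Constant for Cost-Preserving Unsplittable Routing on a Ring with Normal Costs Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shepherd and Zhang showed that, for normal path costs, a minimum cost multicommodity flow on a ring can be made integral at no extra cost if every link receives one more unit of capacity. Normal costs include all nonnegative link costs. We determine, to within one unit, the capacity required when each demand must follow a single path. For normal costs, integer capacities and integer demands of size at most $D$, an increase of $2D-1$ always suffices, and the routing can be found in polynomial time. An increase of $2D-2$ can be necessary, even if all links have the same cost and the same capacity. Thus the best coefficient of $D$ is exactly 2. For link costs, earlier work placed it between about $9/8$ and $5/2$. The construction also shows that, for nonnegative normal costs and $0<\lambda\le 1$, a cost within $1/\lambda$ times the fractional optimum can require an increase of $(1+\lambda)D-O(1)$. Without normality, preserving the cost can require $3D-1$.

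**Keywords:** *Multicommodity flow, ring loading, unsplittable flow, cost-preserving rounding, discrepancy.*

## 1 Introduction

A *ring routing* problem consists of a cycle $G=(V,E)$ with capacities $u:E\to\mathbb{Z}_+$ and a demand graph $H=(V,F)$, in which we allow parallel edges. Each demand $f\in F$ has a size $h(f)\in\{1,\ldots,D\}$, and each path $P$ of $G$ has an integer cost $w(P)$ per unit of flow. We write $\bar P$ for the other path with the same ends as $P$.

A *fractional routing* $x$ divides each demand between its two paths. Its cost is denoted by $w(x)$, and the total flow it places on an edge $\alpha$ is the *load* $l_x(\alpha)$. The *excess* of $x$ is

$$\max_{\alpha\in E}\ \big(l_x(\alpha)-u(\alpha)\big), \tag{1}$$

and $x$ is *feasible* if its excess is at most zero. A demand is *split* if both of its paths carry flow, and a routing with no split demand is *unsplittable*. Following Shepherd and Zhang [8], we call $w$ *normal* if

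$$w(P)+w(Q)\le w(\bar P)+w(\bar Q)\quad\text{for all edge-disjoint paths } P,Q. \tag{2}$$

For normal costs, Shepherd and Zhang give a combinatorial algorithm which finds a half-integral feasible routing of minimum cost. They also show that some integral routing of no greater cost has excess at most one [8, Theorem 3]. An integral routing may still split demands larger than one, and this is not permitted in the SONET applications from which the problem arose. We therefore define $s(D)$ to be the least integer with the following property: every feasible problem with normal costs and demands of size at most $D$ has an unsplittable routing whose excess is at most $s(D)$ and whose cost is at most the fractional optimum. The rounding theorem of [8] is the statement $s(1)\le 1$.

When costs are ignored, this is the rounding question for the *ring loading problem*. Schrijver, Seymour and Winkler [7] obtained excess $\frac32D$. The coefficient was reduced to $\frac{19}{14}$ by Skutella [9], to $\frac{13}{10}$ by Däubel [2], and to $\frac54$ by Unda [11]. It is at least $\frac{11}{10}$ by [9] and more than $1.119$ by [4], and computer-generated examples reaching $\frac98$ are reported in [11].

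The closest work with costs is that of Swamy, Traub, Vargas Koch and Zenklusen [10]. For nonnegative edge costs, they show that a bound which ignores costs becomes cost-preserving when it is doubled. This gave them excess $\frac{13}{5}D$, and together with [11] it gives $\frac52D$. We know of no earlier lower bound for the ring beyond those which hold without costs.

We prove that for every $D$,

$$2D-2\ \le\ s(D)\ \le\ 2D-1. \tag{3}$$

In particular, preserving the cost takes strictly more capacity than routing alone, as the coefficient rises from at most $\frac54$ to exactly 2.

The lower bound (Theorem 2) uses unit edge costs and only the sizes $D$ and $D-1$. Since these sizes are coprime, a routing with small excess can give only a bounded number of demands their shorter path, however large the ring is. The same example bounds what can be gained by accepting a higher cost (Theorem 4). The upper bound (Theorem 7) combines two known tools: a balancing lemma from [7], and the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [5]. For $D=1$ it returns the bound of [8]. Finally, we show that the upper bound fails for every $D$ if normality is dropped (Theorem 8).

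We do not decide which of the two values in (3) is correct when $D\ge2$. It would also be interesting to know whether any constant multiple of $D$ suffices for arbitrary path costs.

## 2 Unsplittable Flows in Ring Networks

### 2.1 Costs and Loads

**The Cost Function**

If $P$ and $Q$ are edge-disjoint, then $P\subseteq\bar Q$ and $Q\subseteq\bar P$. Hence any cost function which is nondecreasing under inclusion of paths is normal. This covers costs obtained by summing nonnegative edge costs. We use two examples. The *hop count* of a path $P$ is its number of edges $|P|$. The *detour cost* of $P$ is 1 if $|P|>|\bar P|$, and 0 otherwise. The detour cost of a routing is thus the amount of traffic sent the long way round.

**Crossing Demands**

Let $P(a,b)$ denote the clockwise path from $a$ to $b$. Two demands *cross* if they cannot be routed on edge-disjoint paths. Equivalently, their four ends are distinct and alternate around the ring. If $m$ demands cross pairwise, then their ends may be labelled $v_1,\ldots,v_{2m}$ in clockwise order so that demand $i$ joins $v_i$ to $v_{i+m}$. We write $h_i$ for its size and put $P_i=P(v_i,v_{i+m})$. The ring is the union of the *segments* $S_k=P(v_k,v_{k+1})$, $1\le k\le 2m$, where $v_{2m+1}=v_1$.

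To *shift* a routing by $z\in\mathbb{R}^m$ is to move $z_i$ units of demand $i$ from $\bar P_i$ to $P_i$, for each $i$. Let $p_k=z_1+\cdots+z_k$, with $p_0=0$, and define

$$\Delta_k(z)=\sum_{i\le k}z_i-\sum_{i>k}z_i=2p_k-p_m,\qquad \|z\|=\max_{0\le k\le m}|\Delta_k(z)|. \tag{4}$$

The following observations are standard (cf. [7]).

**Fact 1** *For pairwise crossing demands and any $z\in\mathbb{R}^m$:*

1. *The largest increase in an edge load caused by shifting by $z$ is exactly $\|z\|$.*
2. *We have $|p_k-p_j|\le\|z\|$ for all $0\le j,k\le m$. In particular, $\|\cdot\|$ is a norm.*

**Proof:** For $1\le k\le m$, the path $P_i$ contains $S_k$ exactly when $i\le k$, and it contains $S_{k+m}$ exactly when $i>k$. So the load changes by $\Delta_k(z)$ on $S_k$ and by $-\Delta_k(z)$ on $S_{k+m}$. Since $\Delta_0=-\Delta_m$, the first claim follows. The second follows from $\Delta_k(z)-\Delta_j(z)=2(p_k-p_j)$. □

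### 2.2 A Lower Bound

**The Instance**

Fix an integer $D\ge2$, a positive even integer $m$, and a number $t$ with $2t\in\mathbb{Z}$ and $0<t\le D-1$. The instance $I(D,m,t)$ has $m$ pairwise crossing demands, labelled as above, of sizes

$$h_i=D\ \text{ for odd } i,\qquad h_i=D-1\ \text{ for even } i.$$

**The Ring:** For odd $k<m$, the segment $S_k$ has one edge and $S_{k+m}$ has two. For even $k<m$, the segment $S_k$ has two edges and $S_{k+m}$ has one. The segments $S_m$ and $S_{2m}$ have one edge each. The ring therefore has $3m-1$ edges.

Put $d_k=|S_k|-|S_{k+m}|$ for $1\le k\le m$. Then $d_k=(-1)^k$ for $k<m$, and $d_m=0$. These numbers sum to $-1$, and so

$$|P_i|-|\bar P_i|=\sum_{k\ge i}d_k-\sum_{k<i}d_k=-1-2\sum_{k<i}d_k=(-1)^i.$$

Each demand thus has a *short* path with $3m/2-1$ edges and a *long* path with $3m/2$ edges. The short path is $P_i$ for odd $i$, and $\bar P_i$ for even $i$.

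**The Capacities:** Let $x$ send $t$ units of every demand along its short path and the remainder along its long path. We set $u=l_x$. Each demand contributes either $t$ or $h_i-t$ to a given edge, and both numbers are congruent to $t$ modulo 1. As $m$ is even, $u$ is integral.

By Fact 1, any nonzero shift of $x$ overloads some edge. Hence $x$ is the only feasible routing, and it is optimal for every cost function.

**Proof of the Bound**

**Theorem 2** *Let $D\ge2$, and give $I(D,4D^2,\frac12)$ the hop count cost. Every unsplittable routing whose cost is at most the fractional optimum has excess at least $2D-2$. The same conclusion holds for an instance with hop count cost, demands of size at most $D$, and all capacities equal.*

**Proof:** The main step applies to all values of the parameters.

**Lemma 3** *If an unsplittable routing of $I(D,m,t)$ has excess less than $2D-2-t$, then it sends at most $2D-3$ demands along their short paths.*

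**Proof:** Let $T$ be the set of demands sent along their short paths, and let $z$ be the shift taking $x$ to the given routing. Then

$$z_i=\begin{cases}-t & i\text{ odd},\ i\notin T,\\ -t+D & i\text{ odd},\ i\in T,\\ t & i\text{ even},\ i\notin T,\\ t-(D-1) & i\text{ even},\ i\in T.\end{cases}$$

For $0\le k\le m$, define the integer

$$\sigma_k=D\cdot|\{i\in T: i\le k,\ i\text{ odd}\}|-(D-1)\cdot|\{i\in T: i\le k,\ i\text{ even}\}|.$$

The terms $-t$ and $t$ cancel in pairs, so $p_k=\sigma_k$ for even $k$ and $p_k=\sigma_k-t$ for odd $k$. Since $u=l_x$, the excess of the routing is $\|z\|$. Fact 1 now gives, for all $j$ and $k$,

$$|\sigma_k-\sigma_j|\le|p_k-p_j|+t\le\|z\|+t<2D-2.$$

Hence the integers $\sigma_k$ take at most $2D-2$ different values.

Suppose that $|T|\ge2D-2$. Let $k_1<\cdots<k_{2D-2}$ be the first $2D-2$ members of $T$, and let $k_0=0$. Two of the $2D-1$ numbers $\sigma_{k_0},\ldots,\sigma_{k_{2D-2}}$ are equal, say $\sigma_{k_i}=\sigma_{k_j}$ with $i<j$. Suppose that $a$ of the indices $k_{i+1},\ldots,k_j$ are odd and $b$ are even. Then

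$$aD=b(D-1)\qquad\text{and}\qquad 1\le a+b\le2D-2.$$

These conditions force both $a$ and $b$ to be positive. As $D$ and $D-1$ are coprime, $D-1$ divides $a$ and $D$ divides $b$. Thus $a+b\ge2D-1$, a contradiction. □

Now take $t=\frac12$ and $m=4D^2$. The hop count cost of any routing equals $\frac{3m}{2}\sum_i h_i$ minus the total flow on short paths. Under $x$ this flow is $m/2=2D^2$. Let $y$ be an unsplittable routing with excess at most $2D-3$. Lemma 3 applies, so under $y$ this flow is at most $D(2D-3)<2D^2$. Hence $w(y)>w(x)$. The excess of an unsplittable routing is an integer, and so the first claim is proved.

To equalize the capacities we use the padding device of [10, Lemma 3.3]. Let $U$ be the largest capacity. Subdivide each edge $\alpha$ into two edges $\alpha',\alpha''$, each of capacity $U$. Between the ends of each of these two edges, add $U-u(\alpha)$ *filler* demands of size one. Extend $x$ to a feasible routing $x^+$ by sending every filler along its own edge.

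Let $y^+$ be an unsplittable routing of the new instance with excess $s$ and $w(y^+)\le w(x^+)$. Let $y$ be the routing it induces in the original instance. Subdivision doubles the cost of each original path, and each filler costs at least one. Hence $w(y)\le w(x)$.

Suppose that $y^+$ sends $B$ fillers the long way, of which $b'$ belong to $\alpha'$ and $b''$ to $\alpha''$. The fillers then place loads

$$U-u(\alpha)+B-2b'\qquad\text{and}\qquad U-u(\alpha)+B-2b''$$

on $\alpha'$ and $\alpha''$. Since $b'+b''\le B$, one of these is at least $U-u(\alpha)$. Therefore $l_y(\alpha)\le u(\alpha)+s$ for every $\alpha$, and the first claim gives $s\ge2D-2$.

**End Proof of Theorem 2.**

The arithmetic in Lemma 3 is classical: for coprime $a$ and $b$, a closed walk with steps $+a$ and $-b$ visits at least $a+b$ points. It is familiar from the periodicity theorem of Fine and Wilf [3] and from buffer bounds for dataflow graphs (cf. [1]). In our instance a routing can avoid these steps by using only long paths, and it is the cost which obliges it to take many of them.

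**Accepting a Higher Cost**

For the detour cost, larger values of $t$ give a lower bound for every cost factor.

**Theorem 4** *Let $0<\lambda\le1$ and let $D\ge2/\lambda$ be an integer. There is a feasible instance with the detour cost and demands of size at most $D$ in which every unsplittable routing of excess less than $(1+\lambda)D-\frac52$ costs more than $1/\lambda$ times the fractional optimum.*

**Proof:** Let $t$ be the least multiple of $\frac12$ which is strictly greater than $(1-\lambda)(D-\frac12)$. Then $0<t\le(1-\lambda)D+\frac12\le D-1$, and

$$2D-2-t\ge(1+\lambda)D-\tfrac52,\qquad 2D-1-2t<\lambda(2D-1). \tag{5}$$

In $I(D,m,t)$ the fractional optimum is $w(x)=\frac m2(2D-1-2t)$. By the first inequality in (5), Lemma 3 applies to any unsplittable routing $y$ with the stated excess. Hence

$$w(y)\ge\tfrac m2(2D-1)-D(2D-3).$$

By the second inequality in (5), the right side exceeds $w(x)/\lambda$ once $m$ is large enough. □

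For comparison, [10, Theorem 3.4] and [11] together give cost factor $1/\lambda$ with excess at most $\frac54(1+\lambda)D$ for nonnegative edge costs. Theorem 4 has the same dependence on $\lambda$, but it concerns the larger class of nonnegative normal costs. For edge costs we claim only the case $\lambda=1$, which is Theorem 2.

### 2.3 A Matching Rounding Algorithm

**Algorithm Description**

The algorithm uses three routines, all of which come from Schrijver, Seymour and Winkler [7]. We include proofs in the form needed here.

**Uncrossing:** Suppose that two split demands have edge-disjoint paths $P$ and $Q$. Let $\epsilon$ be the smaller of their flows on $\bar P$ and $\bar Q$, respectively. Move $\epsilon$ units of the first demand to $P$ and $\epsilon$ units of the second to $Q$. Loads on $P\cup Q$ do not change, and all other loads fall by $2\epsilon$. As observed in [8], normality ensures that the cost does not rise. At least one of the two demands is no longer split. The routine UNCROSS repeats this step, at most $|F|$ times, until the split demands cross pairwise.

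**Greedy Rounding:** The routine GREEDY produces the vector in the next lemma.

**Lemma 5** ([7]) *Let $a_i,b_i\ge0$ satisfy $a_i+b_i\le\delta$ for $i=1,\ldots,m$. With $O(m)$ operations one can choose $z_i\in\{-a_i,b_i\}$ so that $\|z\|\le\frac32\delta$.*

**Proof:** Choose the $z_i$ in order, keeping $|p_i|\le\delta/2$. This can fail only if $p_{i-1}+b_i>\delta/2$ and $p_{i-1}-a_i<-\delta/2$, which would give $a_i+b_i>\delta$. The bound then follows from (4). □

**Balancing:** The routine BALANCE produces the vector in the next lemma. Its existence is the signing lemma stated in the abstract of [7].

**Lemma 6** ([7]) *Let $a_1,\ldots,a_m\in\{0,1,\ldots,D\}$. With $O(m\log(2D))$ operations one can choose $e_i\in\{-a_i,a_i\}$ so that $\|e\|\le2D$.*

**Proof:** For a real $r\in[0,D]$, define a walk by $q_0=r$ and $q_i=q_{i-1}+e_i$, where $e_i=-a_i$ if $q_{i-1}\ge0$ and $e_i=a_i$ otherwise. Then $|q_i|=\big||q_{i-1}|-a_i\big|$. It follows that $|q_i|\le D$ for all $i$, and that $\phi(r)=|q_m|$ is a continuous function of $r$.

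If $\phi(0)=0$, then the walk from 0 has $\Delta_k(e)=2q_k$ for all $k$, and we are done. Otherwise $\phi(0)>0$ and $\phi(D)\le D$. Bisection then finds an integer $0\le j<D$ with

$$\phi(j)>j\qquad\text{and}\qquad\phi(j+1)\le j+1. \tag{6}$$

For any integer $p$, the sign of $r+p$ is constant on $j<r<j+1$. By induction on $i$, all walks starting in this open interval therefore use the same vector $e$. We compute it from $r=j+\frac12$. Let $p_k$ denote its partial sums. By continuity, throughout the closed interval $[j,j+1]$ we have $|r+p_k|\le D$ for all $k$, and $\phi$ coincides with one of the functions $r+p_m$ and $-r-p_m$.

In the first case $\phi(r)-r$ would be constant, contrary to (6). So $\phi(r)=-r-p_m$. By (6), some $r^*\in[j,j+1]$ satisfies $\phi(r^*)=r^*$, that is, $p_m=-2r^*$. Hence $|\Delta_k(e)|=2|p_k+r^*|\le2D$ for all $k$. □

**The Main Routine:** After uncrossing, let $\xi_i\in[0,h_i]$ be the flow of the $i$th split demand on $P_i$, and let $c_i=w(P_i)-w(\bar P_i)$. A shift by $z$ changes the cost by $c\cdot z$. We say that $\xi$ is at *level* $j$ if every $2^j\xi_i/h_i$ is an integer. At level 0 the routing is unsplittable.

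We lower the level one step at a time, as in [5]. At each step we may use either a balanced vector or its negative, and we take the cheaper one. This symmetry is a standard device in discrepancy-based rounding (cf. [6]).

```
ROUND(x)
    N := a common denominator of the path flows of x
    x := UNCROSS(x)
    If no demand is split, Output(x) and stop
    Identify h_i, ξ_i, c_i for the split demands i = 1, ..., m
    J := least integer J ≥ 0 with 2^J > N · Σ |c_i| h_i
    Use GREEDY to round each ξ_i down or up
        to a multiple of h_i / 2^J
    For (j = J, J-1, ..., 1)
        a_i := h_i if 2^j ξ_i / h_i is odd, and 0 otherwise
        e := BALANCE(a)
        If c·e > 0 then e := -e
        ξ := ξ + e / 2^j
    EndFor
    Output the routing given by ξ and the unsplit demands
```

**Proof of Correctness**

**Theorem 7** *Let $w$ be normal, let all demands have size at most $D$, and let $x$ be a rational fractional routing. In polynomial time,* ROUND *finds an unsplittable routing $y$ such that*

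1. *$w(y)\le w(x)$;*
2. *$l_y(\alpha)<l_x(\alpha)+2D$ for every edge $\alpha$;*
3. *if $x$ is feasible for the integer capacities $u$, then $y$ has excess at most $2D-1$.*

**Proof:** UNCROSS increases neither the cost nor any load, and it keeps all path flows multiples of $1/N$. So we may assume that the split demands of $x$ cross pairwise, and that there is at least one.

The call to GREEDY applies Lemma 5 with $\delta=2^{-J}D$. It brings $\xi$ to level $J$, keeps each $\xi_i$ in $[0,h_i]$, and makes a shift of norm at most $\frac32\,2^{-J}D$. It raises the cost by at most $2^{-J}\sum_i|c_i|h_i$, which is less than $1/N$.

Suppose that $\xi$ is at level $j\ge1$ when iteration $j$ begins. Each integer $2^j\xi_i/h_i$ lies in $[0,2^j]$. The iteration changes the odd ones by $\pm1$ and leaves the even ones alone. They all become even and remain in $[0,2^j]$, so $\xi$ now describes a routing at level $j-1$. By Lemma 6 this shift has norm at most $2^{-j}\cdot2D$, and by the choice of sign it does not raise the cost.

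The output $y$ is therefore unsplittable, and $w(y)-w(x)<1/N$. Path costs are integers, so this difference is a multiple of $1/N$. This proves the first claim.

The total shift has norm at most

$$\tfrac32\,2^{-J}D+2D\sum_{j=1}^{J}2^{-j}=2D-2^{-J-1}D<2D.$$

The second claim now follows from Fact 1. The third follows from the second, since $l_y$ and $u$ are integral.

For the running time, UNCROSS makes at most $|F|$ moves, and the rest of the routine takes $O((J+1)\,m\log(2D))$ arithmetic operations. Both $J$ and the lengths of all numbers involved are polynomial in the size of the input. □

Applying Theorem 7 to an optimal fractional routing gives the upper bound in (3). The lower bound is Theorem 2 for $D\ge2$, and is trivial for $D=1$. If we start from the half-integral optimum computed in [8], then we may take $N=2$, and the whole procedure is combinatorial.

### 2.4 Costs Which Are Not Normal

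Normality was used only in UNCROSS. The next example shows that it cannot be omitted, either from Theorem 7 or from the rounding theorem of [8].

**Theorem 8** *For every $D\ge1$ there is a feasible instance on $6D+1$ nodes, with equal capacities, all demands of size $D$, and non-normal path costs in $\{0,1\}$, in which every unsplittable routing of cost at most the fractional optimum has excess at least $3D-1$.*

**Proof:** Let $n=6D+1$ and $K=3D-1$. Give each edge $\alpha_i$ of the $n$-node ring capacity $(n-1)D-K$, and place a demand of size $D$ between its ends. A path with one edge costs 1, and all other paths cost 0.

Let $\xi_i$ be the amount of the $i$th demand sent along $\alpha_i$. The cost of the routing is $C=\sum_i\xi_i$, and the load of $\alpha_i$ is $\xi_i+\sum_{j\ne i}(D-\xi_j)$. This load minus the capacity equals

$$K+2\xi_i-C. \tag{7}$$

Taking every $\xi_i=K/(n-2)$ makes (7) zero. This gives a feasible routing of cost

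$$K+\frac{2K}{n-2}=3D-1+\frac{6D-2}{6D-1}<3D.$$

An unsplittable routing of cost at most the optimum therefore has $C\in\{0,D,2D\}$. If $C=0$, then (7) equals $K$ on every edge. Otherwise some $\xi_i$ equals $D$, and (7) is at least $K$ on $\alpha_i$. □
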